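\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Pin}{P_{\mathrm{in}}}
\newcommand{\Pout}{P_{\mathrm{out}}}

\title{Phaseless Super-resolution with Localized Toeplitz Majorants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Phaseless atomic norm minimization seeks $k$ impulses in the continuous domain from magnitude measurements of their $n$ lowest Fourier coefficients. It minimizes the trace of one Toeplitz matrix that dominates the lifted signal. We ask what is gained by dominating locally, with separate majorants for each pair among $M$ arcs of the time domain. The result is still a Semidefinite Program (SDP) without a grid. For Gaussian measurement vectors, $k\gtrsim\log n$ separated impulses of equal modulus, and $M\le n/\log n$, we prove that the number of measurements it needs is of order $\min\{n,k^2n/M\}$. In a range of parameters the transition is sharp and occurs at $\frac{64}{9\pi^2}k^2n/M$. With $M\approx n/\log n$, separated impulses of arbitrary amplitudes are recovered exactly from $O(k^2\log n)$ measurements, the rate known for signals on the grid.
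\end{abstract}

\section{Introduction}
Many imaging devices record only intensities, and only at low frequencies. If the object consists of $k$ point sources, one would like a convex program that locates them exactly from a number of measurements governed by $k$, and not by the number $n$ of available frequencies.

When phases are observed, \textit{Atomic Norm Minimization (ANM)} recovers separated impulses off the grid \cite{CF14,TBSR}, also from few Gaussian measurements \cite{HS}. When they are not, lifting recovers an arbitrary vector from $O(n)$ Gaussian magnitudes \cite{CL}. For sparse signals on a grid, one can add an entrywise $\ell_1$ penalty to the lifted program \cite{OYDS,JSFEH}. Li and Voroninski \cite{LV} showed that $O(k^2\log n)$ real Gaussian magnitudes then suffice, and that this program cannot beat $k^2$ by more than logarithmic factors. Fewer measurements suffice with specially designed measurement vectors \cite{BR}, with a good initial guess \cite{HV}, or with a norm not known to be efficiently computable \cite{MRD}.

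For impulses off the grid, Cho \textit{et al.} \cite{CTXH} introduced \textit{phaseless ANM}, in which a Toeplitz majorant replaces the $\ell_1$ penalty. Their guarantee concerns masks under which the measurements and positivity already determine the lifted matrix. For random measurement vectors they report experiments. Zhang and Tian \cite{ZT} proposed related programs and left the required number of measurements open. We know of no SDP that has been proved to recover off-grid impulses exactly from $o(n)$ i.i.d.\ Gaussian magnitudes.

In this paper, we ask how local the Toeplitz majorant has to be. We divide the time domain into $M$ arcs and obtain a family of SDPs. The case $M=1$ is phaseless ANM, and $M=n$ is a gridless version of the $\ell_1$ program. All the objectives agree on rank-1 matrices, but the numbers of measurements differ greatly. We prove upper and lower bounds that match in order, and we find the exact constant in an asymptotic regime.

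Several ingredients are borrowed. Toeplitz matrices supported on an arc come from \cite{MCKX,YX}. Our constraint for one pair of arcs has the form of the decoupled atomic norm \cite{TZW}. The main weights of our dual certificate follow \cite{CL}, and its interpolating polynomial follows \cite{CF14}. The constant $(8/3\pi)^2$ also arises, from polar factors of Gaussian matrices, in the little Grothendieck problem over the unitary group \cite{BKS}.

\textbf{Notations:} The superscripts $H$ and $+$ denote the conjugate transpose and the pseudoinverse. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $|Z|=(Z^HZ)^{1/2}$, and $\sgn z=z/|z|$. A standard Gaussian vector or matrix has i.i.d.\ $\mathcal{CN}(0,1)$ entries. The letters $C$ and $\gamma$ denote large and small positive absolute constants, and $C_\eta$ depends only on $\eta$. Their values may change between occurrences. The symbols $O_P$ and $o_P$ denote orders in probability. We put $\alpha_0=8/(3\pi)$.

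\section{Problem Formulation and Background}
Let $n=2f_c+1$ with $f_c\ge128$ even. For $t\in\mathbb{T}=\mathbb{R}/\mathbb{Z}$, define the unit-norm atom $\phi(t)=n^{-1/2}(e^{-i2\pi ft})_{|f|\le f_c}$. Its derivatives satisfy $\|\phi^{(l)}\|\le(\pi n)^l$. The signal and the measurements are
\begin{align}
X=\sum_{j=1}^k c_j\phi(t_j),\qquad b_r=|a_r^HX|,\quad r=1,\dots,q.
\end{align}
Here $c_j\ne0$, the signal is fixed, and the $a_r$ are independent standard Gaussian vectors. By homogeneity we take $\|X\|=1$. The atomic norm $\|X\|_{\mathcal A}$ is the least value of $\sum_j|c_j|$ over all such expansions of $X$. We measure sparsity by
\[
\kappa=\|X\|_{\mathcal A}^2\in[1,n].
\]
Let $\Delta$ be the least cyclic distance between two impulses. The usual separation condition is
\begin{align}\label{sep}
\Delta\ge4/(n-1).
\end{align}
By the Montgomery--Vaughan inequality \cite{MV}, the Gram matrix of the $\phi(t_j)$ has eigenvalues within $1/(n\Delta)$ of $1$.

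Let $P_\perp$ and $\Pout$ be the projections onto the orthogonal complements of $X$ and of $\mathrm{span}\{\phi(t_j)\}$, and let $\Pin=P_\perp-\Pout$. Define
\[
d(t)=\min\{1,\ n\min_j|t-t_j|\},\qquad w(t)=\Pout\phi(t).
\]
Since $w(t_j)=0$, we have $\|w(t)\|\le\pi d(t)$.

We use the following result of \cite[Section 2]{CF14}, restated in \cite[Lemma 2.4]{CF13}. Under \eqref{sep}, there is $p\in\mathbb{C}^n$ with
\begin{align}\label{cfg}
\phi(t_j)^Hp=\sgn c_j,\qquad|\phi(t)^Hp|^2\le1-\gamma d(t)^2,\qquad\|p\|^2\le Ck.
\end{align}
The last bound follows from their construction. The polynomial $\phi^Hp$ is a sum of $k$ translates of a squared Fej\'er kernel, with coefficients $O(1)$, and of its derivative, with coefficients $O(1/n)$. Each term has $L^1$ norm $O(1/n)$, and $\|p\|^2=n\int|\phi^Hp|^2\le n\int|\phi^Hp|$.

By \eqref{cfg}, $\sqrt\kappa=\|c\|_1=X^Hp$. Hence $\kappa\le4k/3$ under \eqref{sep}, and $\kappa\ge4k/5$ if the $|c_j|$ are equal.

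Up to a scaling of the objective, phaseless ANM \cite{CTXH} is
\begin{align}\label{panm}
\underset{T\text{ Toeplitz},\,Q}{\text{minimize}}\ \Tr T\quad\text{subject to}\quad T\succeq Q\succeq0,\quad a_r^HQa_r=b_r^2\ \ (r\le q).
\end{align}
By \cite[Theorem 4.1]{CTXH}, the least trace of a Toeplitz $T\succeq XX^H$ is $\|X\|_{\mathcal A}^2$.

\section{Localized Phaseless ANM in the Continuous Domain}
Let $1\le M\le n$. The letters $I,J$ range over the arcs $[m/M,(m+1)/M]$, and
\[
B=n/M
\]
is the number of resolution cells in an arc. Let $\mathcal T_I$ be the cone of matrices $\int\phi\phi^Hd\mu$, where $\mu$ is a nonnegative measure on $I$.

For $M=1$ this is the cone of positive semidefinite Toeplitz matrices. For $M\ge2$, let $t_I$ be the midpoint of $I$. By \cite[Theorem 2]{YX}, a Toeplitz matrix belongs to $\mathcal T_I$ if and only if both it and its localizing matrix for the polynomial $\cos2\pi(t-t_I)-\cos(\pi/M)$ are positive semidefinite. The localizing matrix has order $n-1$ and depends linearly on the Toeplitz matrix. Therefore the following program, \textit{localized phaseless ANM}, is an SDP:
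\begin{align}\label{lanm}
\text{minimize}\quad&\sum_{I,J}\Tr T_{IJ}\nonumber\\
\text{subject to}\quad&T_{IJ}\in\mathcal T_I,\qquad Q_{JI}=Q_{IJ}^H,\qquad0\preceq Q_{II}\preceq T_{II},\nonumber\\
&\begin{bmatrix}T_{IJ}&Q_{IJ}\\Q_{JI}&T_{JI}\end{bmatrix}\succeq0\quad\text{for all }I,J,\\
&Q=\sum_{I,J}Q_{IJ}\succeq0,\qquad a_r^HQa_r=b_r^2\ \ (r\le q).\nonumber
\end{align}
For $I=J$ the block constraint is redundant, so $M=1$ gives \eqref{panm}. If $M=n$ and each measure is restricted to the left endpoint of its arc, the objective becomes the entrywise $\ell_1$ norm used in \cite{OYDS,JSFEH}.

Call a point \textit{admissible} if it satisfies all constraints except possibly the measurements. For such a point, choose representing measures $\mu_{IJ}$ on $I$, and put $\mu=\sum\mu_{IJ}$ and $T=\sum T_{IJ}$. Its cost is $\Tr T=\mu(\mathbb T)$.

\begin{proposition}\label{prop}
Every admissible point has $T\succeq Q$. For every $M$ and every $X\in\mathbb{C}^n$, the least cost of an admissible point with $Q=XX^H$ is $\|X\|_{\mathcal A}^2$.
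\end{proposition}

The proof is in the Appendix. We say that \eqref{lanm} \textit{succeeds} if every minimizer has
\[
Q=XX^H\quad\text{and}\quad T=\|c\|_1\sum_j|c_j|\phi(t_j)\phi(t_j)^H.
\]
Prony's method applied to $T$ then gives the locations, and $Q$ gives the amplitudes up to a global phase. Adding measurements preserves success.

\section{Performance Analysis}
We give a sufficient number of measurements, then a necessary number, and finally the sharp threshold. The supporting lemmas are proved in the Appendix.

\begin{theorem}\label{upper}
Under \eqref{sep}, program \eqref{lanm} succeeds with probability at least $1-C/n$ if
\[
q\ge C\Big(\kappa^2\,\frac nM+k^2\log n\Big).
\]
In particular, $q\ge Ck^2\log n$ suffices when $M\ge n/\log n$.
\end{theorem}
\begin{proof}
We may assume that $n$ is large. Apply Lemma \ref{cert} with $\eta$ a small absolute constant. By \eqref{cfg} and $\|w\|\le\pi d$, every feasible point satisfies
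\begin{align}\label{gap}
\kappa+\rho\Tr(P_\perp Q)+\rho\int d^2\,d\mu\le\mu(\mathbb T)
\end{align}
for some $\rho>0$. By Proposition \ref{prop}, the cost $\kappa$ is attained. Hence, at any minimizer, $Q$ is a multiple of $XX^H$ and $\mu=\sum_j\mu_j\delta_{t_j}$. The measurements force $Q=XX^H$.

Now $T\succeq Q$ gives $\diag(\mu_j)-cc^H\succeq0$. The quadratic form of this matrix vanishes at $\sgn c$, because $\sum_j\mu_j=\|c\|_1^2$. So the matrix annihilates $\sgn c$, which means $\mu_j=\|c\|_1|c_j|$.
\end{proof}

\begin{theorem}\label{lower}
For any unit vector $X$ and any $q\le\gamma n$, the probability that \eqref{lanm} has a minimizer with $Q=XX^H$ is at most $C(\sqrt{qM/n}+\log n)/\kappa$.
\end{theorem}
\begin{proof}
Such a minimizer costs $\kappa$. By Lemmas \ref{transfer} and \ref{linear}, outside an event of probability $C/n\le C/\kappa$, the optimal value is bounded by a nonnegative random variable of mean at most $C(\sqrt{q/B}+\log n)$. Apply Markov's inequality.
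\end{proof}

\begin{corollary}
Assume \eqref{sep}, equal moduli $|c_j|$, $k\ge C\log n$, and $M\le n/\log n$. Put $q_*=\min\{n,k^2n/M\}$. The probability of success is at least $1-C/n$ if $q\ge Cq_*$, and at most $1/10$ if $q\le\gamma q_*$.
\end{corollary}
\begin{proof}
Since $\kappa\asymp k$, only the sufficiency of $q\ge Cn$ remains. By \cite[Theorem 1.3]{CL} with zero noise, $XX^H$ is then the only positive semidefinite matrix that fits the data, with probability $1-O(e^{-\gamma q})$. In that case $\kappa=p^HQp\le p^HTp$, and \eqref{cfg} gives \eqref{gap}.
\end{proof}

Thus, for these signals, sparsity saves at most a constant factor until there are about $k^2$ arcs. From there up to $n/\log n$ arcs, the number of measurements is inversely proportional to $M$.

To find the constant, consider a sequence of problems with $n\to\infty$, $M$ dividing $n$, and
\begin{align}\label{regime}
\frac{n\Delta}{\log(2k)}\to\infty,\qquad\frac{\kappa}{\log n}\to\infty,\qquad\frac{\kappa^2B}{k^2\log n}\to\infty,\qquad\frac{\kappa^2B}{\sqrt n}\to0.
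\end{align}
These conditions imply $B/\log n\to\infty$. For equal moduli, $\kappa\sim k$, and one may take for example $k\asymp B\asymp n^{1/7}$.

\begin{theorem}\label{sharp}
Assume \eqref{regime} and fix $\varepsilon\in(0,1)$. The probability that \eqref{lanm} succeeds tends to
\[
1\ \text{ if }\ q\ge(1+\varepsilon)\frac{64}{9\pi^2}\frac{\kappa^2n}{M},\qquad\qquad0\ \text{ if }\ q\le(1-\varepsilon)\frac{64}{9\pi^2}\frac{\kappa^2n}{M}.
\]
\end{theorem}
\begin{proof}
By monotonicity, we may take $q\sim(1\pm\varepsilon)\alpha_0^2\kappa^2B$. For the upper sign, fix $\beta$ with $(1+\varepsilon)^{-1/2}<\beta<1$. Apply Lemma \ref{cert} to the vector $p$ of Lemma \ref{wide}. For small fixed $\eta$ we have $\Lambda\le\beta$, and the term $C\eta d^2$ is absorbed by the margin in Lemma \ref{wide}. This gives \eqref{gap}, and hence success.

For the lower sign, Lemmas \ref{transfer} and \ref{polar} bound the optimal value by $(\sqrt{1-\varepsilon}+o_P(1))\kappa+C\log n$. This is less than $\kappa$ with probability tending to $1$.
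\end{proof}

Our results concern noiseless data. We do not show that the term $k^2\log n$ in Theorem \ref{upper} is necessary, and Theorem \ref{lower} gives nothing for $\kappa\lesssim\log n$. Program \eqref{lanm} has $O(M^2)$ matrix inequalities of order at most $2n$. Its size is polynomial but large, and we report no numerical experiments.

\section{Appendix}
\subsection{Proof of Proposition \ref{prop}}
\begin{proof}
Testing the block constraint on vectors $(u,-u)$ gives $T_{IJ}+T_{JI}\succeq Q_{IJ}+Q_{JI}$. Summing gives $T\succeq Q$. The lower bound on the cost now follows from \cite[Theorem 4.1]{CTXH}.

Conversely, take an optimal expansion of $X$, assign each index $j$ to one arc containing $t_j$, and put $u_j=(\sgn c_j)\phi(t_j)$. Define
\[
\begin{bmatrix}T_{IJ}&Q_{IJ}\\Q_{JI}&T_{JI}\end{bmatrix}=\sum_{j\in I,\,l\in J}|c_j||c_l|\begin{bmatrix}u_j\\u_l\end{bmatrix}\begin{bmatrix}u_j\\u_l\end{bmatrix}^H.
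\]
This point is admissible, has $Q=XX^H$, and costs $\|c\|_1^2$.
\end{proof}

\subsection{Facts about Gaussian matrices}
Besides Bernstein's inequality and concentration for Gaussians and on the sphere \cite{V}, we use three standard facts. Here $G$ is standard Gaussian with $\ell$ columns and $\Theta$ is a fixed matrix.

(G1) With probability at least $1-2e^{-v}$, we have $\big\||\Theta G|-\|\Theta\|_F\Id\big\|\le C\|\Theta\|\sqrt{\ell+v}$. This is Bernstein's inequality for $\|\Theta Gu\|^2$ over a net of unit vectors $u$. In particular, $\E\|\Theta G\|\le\|\Theta\|_F+C\sqrt\ell\|\Theta\|$.

(G2) For a uniformly random $m\times\ell$ isometry $U$, we have $\E\|\Theta U\|\le Cm^{-1/2}(\|\Theta\|_F+\sqrt\ell\|\Theta\|)$. Indeed, $G=U|G|$ with independent factors, and $\E|G|$ is a scalar matrix at least $\gamma\sqrt m\,\Id$. Apply Jensen's inequality and (G1).

(G3) If $G$ is square, then $\E\Tr|G|=(\alpha_0+o(1))\ell^{3/2}$ as $\ell\to\infty$. This is the quarter-circle law \cite{MP}, since $\pi^{-1}\int_0^2x\sqrt{4-x^2}\,dx=\alpha_0$.

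\subsection{Lemmas for the atoms}
Let $K(t)=\sin(\pi nt)/(n\sin\pi t)=\phi(0)^H\phi(t)$. For $|t|\le1/2$ and $l\le3$, it satisfies $|K^{(l)}(t)|\le Cn^l/(1+n|t|)$ and $1-K(t)^2\ge\gamma\min\{1,n|t|\}^2$.

\begin{lemma}\label{wide}
Assume \eqref{regime} and fix $\beta\in(0,1)$. For large $n$, there is $p$ with $\phi(t_j)^Hp=\sgn c_j$, $\|p\|^2\le Ck$, and
\[
|\phi(t)^Hp|^2+\beta\|w(t)\|^2\le1-\gamma(1-\beta)d(t)^2.
\]
\end{lemma}
\begin{proof}
Put $\delta=\log(2k)/(n\Delta)\to0$. We seek
\[
\phi(t)^Hp=\sum_j\big(u_jK(t-t_j)+v_jK'(t-t_j)/n\big)
\]
with value $\sgn c_j$ and derivative $0$ at each $t_j$. After normalizing the diagonal, this linear system has off-diagonal absolute row sums $O(\delta)$. Thus $u_j=\sgn c_j+O(\delta)$ and $v_j=O(\delta)$. The same row sums bound the Gram matrix of the vectors $\phi(t_j),\phi'(t_j)/n$, so $\|p\|^2\le Ck$.

Where $t_j$ is the nearest impulse, the difference $\phi(t)^Hp-(\sgn c_j)K(t-t_j)$ is $O(\delta)$, has second derivative $O(\delta n^2)$, and has a double zero at $t_j$. It is therefore $O(\delta d(t)^2)$. Also $\|w(t)\|^2\le1-K(t-t_j)^2$. The left side of the claim is then at most $1-(1-\beta)(1-K(t-t_j)^2)+C\delta d(t)^2$.
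\end{proof}

Let $E_I$ be the projection onto the span of those $\phi(l/n)$ for which $l/n$ lies in $I$ and is not its right endpoint. These atoms are orthonormal. Hence the $E_I$ are mutually orthogonal, sum to $\Id$, have rank at most $\lceil B\rceil$, and satisfy $E_I\in\mathcal T_I$.

\begin{lemma}\label{arc}
Let $0<\eta\le1$, $n\ge C_\eta$, and $\ell=\lceil(1+\eta)B+C_\eta\log n\rceil$. For each arc there is an orthogonal projection $P_I\preceq\Pout$ of rank at most $\ell$ with
\[
\|w(t)-P_Iw(t)\|\le n^{-3}d(t)\qquad(t\in I).
\]
Under \eqref{regime}, we also have $\|P_IP_J\|_F^2\le C\eta B$ for $I\ne J$ and large $n$.
\end{lemma}
\begin{proof}
We use a sampling series with a Gaussian window. Let $n'=(1+\eta)n$ and $\varsigma=\eta n/(10\sqrt{\log n})$, and set
\[
\psi(t)=\frac{\sin\pi n't}{\pi t}\,e^{-2\pi^2\varsigma^2t^2}.
\]
Then $\hat\psi$ is the indicator of $[-n'/2,n'/2]$ convolved with the $N(0,\varsigma^2)$ density. Poisson summation gives
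\[
\frac1{n'}\sum_{l\in\mathbb Z}\psi(t-l/n')e^{-i2\pi fl/n'}=\sum_{m\in\mathbb Z}\hat\psi(f+mn')e^{-i2\pi(f+mn')t}.
\]
The coefficients on the right are nonnegative and sum to $1$. For $|f|\le n/2$ we have $\hat\psi(f)\ge1-n^{-12}$. On the left, the terms with $|t-l/n'|>10\log n/(\eta n)$ total at most $n^{-10}$.

So a single set of at most $\ell$ atoms $\phi(l/n')$ has span within $n^{-9}$ of $\phi(t)$, for every $t$ within $2/n$ of $I$. Let $P_I$ project onto the image of this span under $\Pout$. Then $\rho=w-P_Iw$ has norm at most $n^{-9}$ there, and $\|\rho''\|\le\pi^2n^2$. A difference quotient with step $n^{-5}$ gives $\|\rho'\|\le n^{-2}$ within $1/n$ of $I$. Since $\rho(t_j)=0$, the first claim follows.

For the second claim, the Gram matrix bound gives $1-\|w(t)\|^2\le\frac43\sum_jK(t-t_j)^2$. Sum this over the $B$ grid points defining $E_I$. At most $B/(n\Delta)+3$ impulses lie within $\Delta$ of $I$, and each contributes at most $4/3$ by Parseval's identity. The others contribute $O(B/(n\Delta)^2)$ in total. Thus $\Tr(P_IE_I)\ge(1-o(1))B$, and
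\[
\|P_I-E_I\|_F^2\le\ell+B-2\Tr(P_IE_I)\le C\eta B.
\]
The claim follows from $E_IE_J=0$.
\end{proof}

\subsection{Lemmas for the dual certificate}
\begin{lemma}\label{fluct}
Assume \eqref{sep}, and take $\eta,n,\ell$ as in Lemma \ref{arc}. Let $0<\sigma\le1$, and fix $y\in\mathbb{R}^q$ with $\|y\|\le(1+\eta)\sigma$ and $\|y\|_\infty\sqrt{\log n}\le\eta\sigma$. Let $g_r$ be independent standard Gaussian vectors in $X^\perp$, and put $\Xi=\sum_ry_r(g_rg_r^H-P_\perp)$. With probability at least $1-C/n$,
\begin{align}\label{inner}
\|\Pin\Xi\Pin\|\le C\sigma k\sqrt{\log n},\qquad\|\Pin\Xi w(t)\|\le C\sigma\sqrt{k\log n}\;d(t)
\end{align}
for all $t$, and every admissible point satisfies
\begin{align}\label{outer}
\Tr(\Pout\Xi\Pout Q)\le\int(\Lambda_0\|w\|^2+\eta d^2)\,d\mu,\qquad\Lambda_0=C\sigma\sqrt\ell.
\end{align}
If \eqref{regime} holds, $n$ is large, $q\ge\ell$, and $\|y\|_\infty\sqrt\ell\le\eta\sigma$, then one can take $\Lambda_0=(\alpha_0+C\sqrt\eta)\sigma\sqrt B$.
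\end{lemma}
\begin{proof}
\textit{One vector.} Fix a unit vector $u\perp X$ and a matrix $\Theta$ with $\|\Theta\|\le1$. With $\zeta_r=g_r^Hu$ and $g_r'=g_r-\bar\zeta_ru$,
\[
\Xi u=\sum_ry_r(|\zeta_r|^2-1)\,u+\sum_ry_r\zeta_rg_r'.
\]
Bernstein's inequality bounds the first coefficient by $C\sigma\sqrt{\log n}$. Given $\zeta$, the second sum is a standard Gaussian vector in a subspace, multiplied by $\|(y_r\zeta_r)_r\|$. This factor is at most $(1+C\eta)\sigma$ by (G1). A second use of (G1) shows that, with probability $1-Cn^{-8}$,
\begin{align}\label{row}
\|\Theta\Xi u\|\le(1+C\eta)\sigma\|\Theta\|_F+C\sigma\sqrt{\log n}.
\end{align}
Applying this to orthonormal bases gives $\|\Xi\|\le C\sigma n$ and the first part of \eqref{inner}.

\textit{All $t$.} The curve $w(t)/d(t)$ is bounded by $\pi$ and is $Cn$-Lipschitz between consecutive impulses. It therefore has an $n^{-3}$-net with $Cn^4$ points. This gives the second part of \eqref{inner}.

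Below, we apply \eqref{row} and \eqref{abs} only to fixed linear images of the net points, at most $Cn^6$ times in all. Each quadratic form that we bound in this way has norm at most $Cn^2$. Passing from the net to all $t$ therefore adds at most $Cd(t)^2/n$, which is absorbed by $\eta d^2$.

\textit{One pair of arcs.} For any matrices $F_1,F_2$, the block constraint gives
\begin{align}\label{fact}
2\,\mathrm{Re}\Tr(F_1^HF_2Q_{JI})\le\int\|F_1\phi\|^2d\mu_{IJ}+\int\|F_2\phi\|^2d\mu_{JI}.
\end{align}
So it suffices, for each pair, to write $\Pout\Xi\Pout$ as a sum of products $F_1^HF_2$ and to bound $\sum\|F_1\phi\|^2$ on $I$ and $\sum\|F_2\phi\|^2$ on $J$. Write
\[
\Pout\Xi\Pout=P_I\Xi P_J+(\Pout-P_I)\Xi\Pout+P_I\Xi(\Pout-P_J).
\]
For the second term, take $F_1=n^2(\Pout-P_I)$ and $F_2=n^{-2}\Xi\Pout$. Both integrands are at most $Cd^2/n^2$ by Lemma \ref{arc}. For the third, take $F_1=n^{-2}\Xi P_I$ and $F_2=n^2(\Pout-P_J)$, with the same bound.

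For the first term, put $\rho=\sigma\sqrt\ell$, $F_1=\rho^{-1/2}P_J\Xi P_I$, and $F_2=\rho^{1/2}P_J$. By \eqref{row} with $\Theta=P_J$, both integrands are at most $C\rho\|w\|^2$. This proves \eqref{outer}.

\textit{The sharp constant.} Now $\log n\le\eta^2\ell$, $\ell\le(1+2\eta)B$, and $2\ell<n$. Only the term $P_I\Xi P_J$ needs a better estimate.

Suppose $I=J$. The matrix $S=(P_I\Xi P_I+\rho P_I)^2/(4\rho)$ is positive semidefinite and dominates $P_I\Xi P_I$. Since $0\preceq Q_{II}\preceq T_{II}$,
\[
\Tr(P_I\Xi P_IQ_{II})\le\int\phi^HS\phi\,d\mu_{II}.
\]
Expand the square, and use \eqref{row} with $u$ parallel to $P_Iw$, for $\Theta=P_I$ and for $\Theta=uu^H$. This gives $\phi^HS\phi\le(\frac12+C\eta)\rho\|w\|^2$, which suffices because $\frac12<\alpha_0$.

Suppose $I\ne J$, and split
\[
P_I\Xi P_J=P_I\Xi P_IP_J+P_I\Xi(\Id-P_I)P_J.
\]
For the first part, take $F_1=(\sqrt\eta\rho)^{-1/2}P_JP_I\Xi P_I$ and $F_2=(\sqrt\eta\rho)^{1/2}P_J$. By Lemma \ref{arc} and \eqref{row} with $\Theta=P_JP_I$, both integrands are at most $C\sqrt\eta\rho\|w\|^2$.

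For the second part, enlarge the ranges of $P_I$ and $(\Id-P_I)P_J$ to orthogonal $\ell$-dimensional subspaces of $X^\perp$. The corresponding block of $\Xi$ is $\Xi_0=G_1^H\diag(y)G_2$, with $G_1,G_2$ independent and standard Gaussian. We claim that, for a fixed unit vector $u$, with probability $1-Cn^{-8}$,
\begin{align}\label{abs}
u^H|\Xi_0|u\le(\alpha_0+C\eta)\rho.
\end{align}
Given $G_2$, we have $\Xi_0=\Gamma\Sigma$, where $\Gamma$ is $\ell\times\ell$ standard Gaussian and $\Sigma=|\diag(y)G_2|$. By (G1), $\|\Sigma\|\le(1+C\eta)\sigma$ and $\|\Xi_0\|\le C\rho$. The function $\Tr|\Gamma|$ is $\sqrt\ell$-Lipschitz, so (G3) gives
\[
\Tr|\Xi_0|\le\|\Sigma\|\Tr|\Gamma|\le(\alpha_0+C\eta)\rho\ell.
\]
The law of $|\Xi_0|$ is unitarily invariant, so $u$ may be taken uniform on the sphere. Then $u^H|\Xi_0|u$ exceeds $\Tr|\Xi_0|/\ell$ by at most $C\|\Xi_0\|\sqrt{\log n/\ell}$. Each of these estimates fails with probability at most $Cn^{-8}$, which proves \eqref{abs}. By symmetry it also holds for $|\Xi_0^H|$.

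Finally, write $\Xi_0=U|\Xi_0|$ with $U$ unitary. Take $F_1=|\Xi_0^H|^{1/2}P_I$ and $F_2=U|\Xi_0|^{1/2}(\Id-P_I)P_J$. By \eqref{abs}, both integrands in \eqref{fact} are at most $(\alpha_0+C\eta)\rho\|w\|^2$.
\end{proof}

\begin{lemma}\label{cert}
Assume \eqref{sep}. Let $p$ be a fixed vector with $\phi(t_j)^Hp=\sgn c_j$, $|\phi^Hp|\le1$, and $\|p\|^2\le Ck$. Let $0<\eta\le\gamma$, $n\ge C_\eta$, and $q\ge C_\eta k^2\log n$. With probability at least $1-C/n$, every feasible point of \eqref{lanm} satisfies
\[
\kappa+\gamma\eta\Tr(P_\perp Q)\le\int\big(|\phi^Hp|^2+\Lambda\|w\|^2+C\eta d^2\big)\,d\mu,
\]
where $\Lambda=C_\eta\kappa\sqrt{(B+\log n)/q}$. If \eqref{regime} holds and $q\asymp\kappa^2B$, then for large $n$ one can take $\Lambda=(\alpha_0+C\sqrt\eta)\kappa\sqrt{B/q}$.
\end{lemma}
\begin{proof}
Put $z_r=a_r^HX$ and $g_r=P_\perp a_r$, so that $a_r=\bar z_rX+g_r$. The $g_r$ are independent of the $z_r$, and $b_r^2=|z_r|^2$ is standard exponential. Each probabilistic estimate below fails with probability at most $C/n$.

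\textit{Main weights.} Choose $L=L(\eta)\ge2$ with $\E[b_r^2(b_r^2-L)_+]\le\eta$. Put $\sigma=\kappa/\sqrt q$ and
\[
y_r=\frac\kappa q\big(\min\{b_r^2,L\}-1-\eta\big).
\]
The bracket has mean at most $-\eta$ and second moment at most $1+\eta^2$. Its product with $b_r^2$ has mean in $[1-2\eta,1]$. Bernstein's inequality gives $\sum_rb_r^2\le2q$ and
\[
\lambda:=-\sum_ry_r\ge\frac{\eta\kappa}2,\qquad\Big|\sum_ry_rb_r^2-\kappa\Big|\le3\eta\kappa,\qquad\|y\|\le(1+\eta)\sigma.
\]
Also $\|y\|_\infty\le L\sigma/\sqrt q$. Thus Lemma \ref{fluct} applies conditionally on $z$. Its sharp form applies under \eqref{regime} with $q\asymp\kappa^2B$, because then $\ell/q\to0$.

\textit{Corrections.} We obtain exact interpolation by adding nonpositive weights on the smallest measurements. Let $\mathcal F$ be the orthogonal complement of $X$ in $\mathrm{span}\{p,\phi(t_j),\phi'(t_j):j\le k\}$. Its dimension is at most $2k$. Let $\tau=\eta\sqrt{\kappa/k}$. The number $m$ of indices with $b_r\le\tau$ satisfies $m\ge\tau^2q/4\ge Ck\log n$. For these indices, the vectors $h_r=-(\sgn z_r)P_{\mathcal F}g_r$ are, given $z$, independent and standard Gaussian in $\mathcal F$.

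By symmetrization and contraction,
\[
\E\inf_{u\in\mathcal F,\,\|u\|=1}\sum_r(\mathrm{Re}\,h_r^Hu)_+\ge\frac m{2\sqrt\pi}-2\sqrt{2km}.
\]
The infimum is $\sqrt m$-Lipschitz in $(h_r)$, so it is at least $m/5$ with probability $1-e^{-\gamma m}$. The sum is the support function of $\{\sum_r\xi_rh_r:0\le\xi_r\le1\}$. Consequently, every $v\in\mathcal F$ equals $\sum_r\xi_rh_r$ with $0\le\xi_r\le5\|v\|/m$.

Set $y_r^v=-\xi_r/b_r$ on these indices and $y_r^v=0$ elsewhere. Then $y^v\le0$ and
\[
\sum_ry_r^vz_rP_{\mathcal F}g_r=v,\qquad\sum_r|y_r^v|b_r^2\le5\tau\|v\|,\qquad\|(y_r^vz_r)_r\|\le\frac{10\|v\|}{\tau\sqrt q}.
\]
We use $v_1=-\sum_ry_rz_rP_{\mathcal F}g_r$ and $v_2=\sqrt\kappa P_\perp p$. By (G1), $\|v_1\|\le CL\sigma\sqrt{k\log n}\le\kappa$. So both vectors have norm at most $C\sqrt{\kappa k}$, and each correction changes $\sum_ry_rb_r^2$ by at most $C\eta\kappa$. Hence there is $\theta=1+O(\eta)$ such that
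\[
\hat y=\theta(y+y^{v_1})+y^{v_2}\quad\text{satisfies}\quad\sum_r\hat y_rb_r^2=\kappa.
\]
Moreover, $\hat y\le\theta y$ entrywise, and $\|(\hat y_rz_r)_r\|\le C_\eta k/\sqrt q$.

\textit{The interpolating polynomial.} Let $Y=\sum_r\hat y_ra_ra_r^H$ and $\hat p=YX/\sqrt\kappa$. Since $X^Hp=\sqrt\kappa$, the construction gives
\[
\hat p=p+e,\qquad e=\kappa^{-1/2}\sum_r\hat y_rz_r(P_\perp-P_{\mathcal F})g_r.
\]
The weights $\hat y$ can be chosen as functions of $z$ and the $P_{\mathcal F}g_r$. Given these, $\phi(t)^He$ is a centered Gaussian of variance at most $C_\eta k^2/q$.

A union bound over $8n$ equispaced points and Bernstein's inequality for trigonometric polynomials give $\sup_t|\phi(t)^He|\le\eta$. This polynomial has a double zero at each $t_j$, so the same inequality gives $|\phi^He|\le C\eta d^2$. Therefore
\begin{align}\label{phat}
|\phi^H\hat p|^2\le|\phi^Hp|^2+C\eta d^2.
\end{align}

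\textit{The matrix inequality.} Since $X^HYX=\kappa$, the Hermitian matrix $Y-\hat p\hat p^H$ annihilates $X$. Thus
\[
Y-\hat p\hat p^H\preceq P_\perp YP_\perp=\sum_r\hat y_rg_rg_r^H\preceq\theta(\Xi-\lambda P_\perp).
\]
By \eqref{inner}, $\|\Pin\Xi\Pin\|\le\lambda/4$. The cross terms satisfy
\[
\Pin\Xi\Pout+\Pout\Xi\Pin\preceq\tfrac\lambda4\Pin+S,\qquad S=\tfrac4\lambda\Pout\Xi\Pin\Xi\Pout,
\]
and \eqref{inner} gives $\phi^HS\phi\le\eta d^2$. Consequently,
\[
Y+\tfrac{\theta\lambda}2P_\perp\preceq\hat p\hat p^H+\theta S+\theta\Pout\Xi\Pout.
\]
Take the trace against a feasible $Q$, for which $\Tr(YQ)=\kappa$. The first two terms on the right are positive semidefinite, so $Q$ can be replaced there by $T=\int\phi\phi^Hd\mu$. Now \eqref{phat} and \eqref{outer} give the result.
\end{proof}

\subsection{Lemmas for the lower bounds}
For an $n\times n$ matrix $Z$, define
\[
N(Z)=\lceil B\rceil\sum_{I\ne J}\|E_IZE_J\|,\qquad\text{so that}\quad N(Z)\le2n\|Z\|_F.
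\]
Let $A$ have rows $a_r^H$, let $z=AX$, and let $\tilde z$ be an independent standard Gaussian vector. Then $G=A+(\tilde z-z)X^H$ is standard Gaussian and independent of $b$. Let $\mathcal E_A$ and $\mathcal E_G$ be the events that the singular values of $A$ and of $G$, respectively, lie in $[\sqrt n/2,2\sqrt n]$. For $q\le\gamma n$, both hold with probability at least $1-C/n$ by (G1).

\begin{lemma}\label{transfer}
Suppose $\tilde Q\succeq0$ and $G\tilde QG^H=\diag(b_r^2)$. On $\mathcal E_A\cap\mathcal E_G$, the optimal value of \eqref{lanm} is at most $N(\tilde Q)+Cn\|\tilde Q\|$.
\end{lemma}
\begin{proof}
Put $h=A^+(\tilde z-z)$. Then $\|h\|\le8$ and $A(\Id+hX^H)=G$. So
\[
Q=(\Id+hX^H)\tilde Q(\Id+hX^H)^H
\]
is positive semidefinite and fits the measurements. Also $\|Q-\tilde Q\|_F\le C\|\tilde Q\|$. The choice $Q_{IJ}=E_IQE_J$ and $T_{IJ}=\|Q_{IJ}\|E_I$ is feasible and costs at most $N(Q)+2n\|Q\|$.
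\end{proof}

\begin{lemma}\label{linear}
For $q\le\gamma n$, the matrix $\tilde Q=G^+\diag(b_r^2)G^{+H}$ satisfies
\[
\E\big[(N(\tilde Q)+n\|\tilde Q\|)\mathbf 1_{\mathcal E_G}\big]\le C(\sqrt{q/B}+\log n).
\]
\end{lemma}
\begin{proof}
Condition on $b$ and $GG^H$, within $\mathcal E_G$. Then $\tilde Q$ has a fixed spectrum and a unitarily invariant law, with
\[
\|\tilde Q\|\le\frac4n\max_rb_r^2,\qquad\|\tilde Q\|_F\le\frac4n\Big(\sum_rb_r^4\Big)^{1/2}.
\]
Let $I\ne J$. Conjugating by an independent uniform unitary on the range of $\Id-E_J$ does not change the law of $\tilde Q$. That range has dimension at least $n/3$, and $\tilde QE_J$ has rank at most $2B$. Two applications of (G2) give
\[
\E\|E_I\tilde QE_J\|\le C\sqrt{B/n}\;\E\|\tilde QE_J\|\le\frac Cn\big(\sqrt B\|\tilde Q\|_F+B\|\tilde Q\|\big).
\]
Sum over the pairs, and use $\E\sum_rb_r^4=2q$ and $\E\max_rb_r^2\le C\log n$.
\end{proof}

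The seminorm $N$ charges each block for its largest singular value. To obtain the sharp constant, we replace the blocks by multiples of unitary matrices.

\begin{lemma}\label{polar}
Assume \eqref{regime} and $q\asymp\kappa^2B$. With probability tending to $1$, there is $\tilde Q\succeq0$ with $G\tilde QG^H=\diag(b_r^2)$, $n\|\tilde Q\|\le C\log n$, and
\[
N(\tilde Q)\le(1+o_P(1))\,\alpha_0^{-1}\sqrt{q/B}.
\]
\end{lemma}
\begin{proof}
Work in the basis $\phi(l/n)$. Double subscripts now denote $B\times B$ blocks, and $G_I$ denotes a $q\times B$ block of $G$. Note that $B\le q=o(\sqrt n)$.

\textit{Construction.} Let $L=\kappa^{1/4}$ and
\[
D=\diag(\min\{b_r^2,L\}-1),\qquad D'=\diag((b_r^2-L)_+).
\]
With probability tending to $1$, we have $s:=\|D\|_F\sim\sqrt q$, $\|D'\|_F=o(s)$, and $\max_rb_r^2\le2\log n=o(s/\sqrt B)$. We condition on such a $b$.

For a $B\times B$ standard Gaussian $\Gamma$, define $\vartheta$ by $\E|\Gamma|=(B/\vartheta)\Id$. By (G3), $\vartheta\sim\sqrt B/\alpha_0$. Let $Y=G^HDG$, and define a Hermitian matrix $R$ by
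\[
R_{II}=0,\qquad R_{IJ}=\vartheta s\,Y_{IJ}|Y_{IJ}|^{-1}-Y_{IJ}\quad(I\ne J).
\]
With $\Pi=G^+G$, put
\[
\tilde Q=G^+\diag(b_r^2)G^{+H}+n^{-2}(\Id-\Pi)(n\Id+R)(\Id-\Pi).
\]
Then $G\tilde QG^H=\diag(b_r^2)$. The off-diagonal blocks of $Y+R$ have norm $\vartheta s$, so
\[
N(Y+R)\le BM^2\vartheta s\sim n^2\alpha_0^{-1}\sqrt{q/B}.
\]
It remains to prove two statements: that $\|(\Id-\Pi)R\|=o_P(n)$, and that $N(n^2\tilde Q-Y-R)=o_P(n^2s/\sqrt B)$. The first gives positivity and the bound on $\|\tilde Q\|$. Below, $\xi\lesssim v$ means that the $L^m$ norm of $\xi$ is $O(v)$ for every fixed $m$.

\textit{The linear part of $R$.} Write the polar decomposition $DG_J=sU_J\Sigma_J$, with $U_J$ an isometry. By (G1),
\[
\epsilon_J:=\|\Sigma_J-\Id\|\lesssim\delta,\qquad\delta:=L\sqrt B/s\asymp\kappa^{-3/4}.
\]
Given $G_J$, the matrix $\Gamma=G_I^HU_J$ is standard Gaussian for $I\ne J$, and $Y_{IJ}=s\Gamma\Sigma_J$. Define
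\[
Z_J=\frac1B\E[G_IR_{IJ}\mid G_J]=sU_J\Big(\frac\vartheta B\Sigma_J^{-1}\E_\Gamma|\Gamma\Sigma_J|-\Sigma_J\Big).
\]
The bracket vanishes at $\Sigma_J=\Id$. Recall that $\|S^{1/2}-S'^{1/2}\|\le\|S-S'\|^{1/2}$ for $S,S'\succeq0$. Hence the bracket has norm at most $C\sqrt{\epsilon_J}$ when $\epsilon_J\le1/2$. It always has norm at most $C(1+\epsilon_J)$, because $\Sigma_J^{-1}|\Gamma\Sigma_J|$ is $\Gamma^H$ times a unitary matrix. Thus $\|Z_J\|\lesssim s\sqrt\delta$.

Let $Z$ have blocks $Z_J$, and put $\tilde R=R-G^HZ$. Then
\[
\|G_I\|\lesssim\sqrt q,\qquad\|\tilde R_{JJ}\|\lesssim s\sqrt q,\qquad\|\tilde R_{IJ}\|\lesssim s\sqrt B\quad(I\ne J).
\]
Replacing $G_I$ by $G_IO$, with $O$ unitary, replaces $R_{IJ}$ by $O^HR_{IJ}$. It follows that, given $G_J$, the matrix $G_I^HZ_J$ is the orthogonal projection of $R_{IJ}$ onto the real-linear functions of $G_I$, and that $R_{IJ}$ is odd in $G_I$. Therefore $\tilde R_{IJ}$ is a function of $\Gamma$ whose Hermite expansion has only degrees at least $3$.

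\textit{Positivity.} We use the following property of Gaussian chaos \cite[Chapter 4]{J}. Suppose two jointly Gaussian vectors have canonical correlations at most $\rho$. If square-integrable functions $f_1,f_2$ of the respective vectors have only Hermite degrees at least $3$, then $|\E f_1^Hf_2|\le\rho^3\|f_1\|_{L^2}\|f_2\|_{L^2}$.

Let $I,J,J'$ be distinct. Given $G_J$ and $G_{J'}$, the largest canonical correlation of $G_I^HU_J$ and $G_I^HU_{J'}$ is
\[
\|U_J^HU_{J'}\|\le2\|U_J^HDG_{J'}\|/s+2\epsilon_{J'}\lesssim\delta.
\]
Applying the chaos inequality to $\tilde R_{IJ}u$ and $\tilde R_{IJ'}u'$, for unit vectors $u,u'$, gives
\[
\big\|\E[\tilde R_{IJ}^H\tilde R_{IJ'}\mid G_J,G_{J'}]\big\|\lesssim\delta^3s^2B.
\]
Let $R'$ be the off-diagonal part of $\tilde R$. For $J\ne J'$, the block $(R'^HR')_{JJ'}$ is a sum of $M-2$ conditionally independent terms. Bounding its fluctuation in Frobenius norm, we get
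\[
\E\|(R'^HR')_{JJ'}\|^2\le C(M\delta^3s^2B)^2+CMB(s^2B)^2.
\]
For $J=J'$, the bound is $C(Ms^2B)^2$. Summing over all blocks,
\[
\E\|R'\|^4\le Cn^4(L^2\delta)^2+Cn^3s^4=o(n^4),
\]
since $L^2\delta\asymp\kappa^{-1/4}$ and $s^4\sim q^2=o(n)$. Also $\sum_J\E\|\tilde R_{JJ}\|^2\le CMs^2q=o(n^2)$. As $(\Id-\Pi)R=(\Id-\Pi)\tilde R$, the first statement follows.

\textit{Cost.} Call a matrix $S$ negligible if $N(S)=o_P(n^2s/\sqrt B)$. Each of the following conditions is sufficient:
\begin{itemize}
\item[(a)] $\|S\|_F=O_P(s\sqrt{nq})$, because $qB=o(n)$;
\item[(b)] $\E\|S_{IJ}\|=o(s\sqrt B)$ uniformly over $I\ne J$;
\item[(c)] $S=G^H\Omega G$ for a deterministic $\Omega$ with $\|\Omega\|_F+\sqrt B\|\Omega\|=o(s)$, by (b) and two uses of (G1).
\end{itemize}
Let $W=n(GG^H)^{-1}$, so that $\|W-\Id\|=O_P(\sqrt{q/n})$. Direct expansion gives
\[
n^2\tilde Q-Y-R=n\Id+G^H\big(W\diag(b_r^2)W-W-D\big)G-\Pi R-R\Pi+\Pi R\Pi.
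\]
The first term has $N(n\Id)=0$. The second is $G^HD'G$ plus a matrix satisfying (a), and $G^HD'G$ satisfies (c).

Next, $\Pi R=G^HZ+\Pi\tilde R$. The matrix $G^HZ$ satisfies (b). Given $G_J$, the matrices $G_I\tilde R_{IJ}$ with $I\ne J$ are independent and centered. Hence
\[
\E\|G\tilde R\|_F^2\le CM(MB^2qs^2+Bq^2s^2)\le Cn^2qs^2.
\]
So $\Pi\tilde R=G^+G\tilde R$ satisfies (a). Thus $\Pi R$ and its adjoint $R\Pi$ are negligible.

Finally, $\Pi R\Pi=G^H(ZG^H/n)WG+\Pi\tilde R\Pi$, and the last term satisfies (a). The matrix $ZG^H/n=n^{-1}\sum_JZ_JG_J^H$ has mean $\Omega=B^{-1}\E[Z_JG_J^H]$. By independence, $\E\|ZG^H/n-\Omega\|_F^2\le Cs^2q/n$. For any fixed $\Theta$,
\[
|\Tr(\Theta^H\Omega)|=B^{-1}\big|\E\Tr\big((\Theta G_J)^HZ_J\big)\big|\le\|\Theta\|_F(\E\|Z_J\|^2)^{1/2}.
\]
If $\Theta$ has rank one, so does $\Theta G_J$, and the bound improves by a factor $B^{-1/2}$. Hence $\|\Omega\|_F+\sqrt B\|\Omega\|\le Cs\sqrt\delta=o(s)$. Therefore $G^H\Omega G$ satisfies (c), and its difference from $G^H(ZG^H/n)WG$ satisfies (a). This proves the second statement.
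\end{proof}

\end{document}
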